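# A MODEL-ASSISTED SMOOTHING DIRECT SEARCH METHOD AND THE SIMULATION COST OF BOUND CONSTRAINED COMPOSITE NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $G(x,F(x))$ over a box, where $G$ is known, nonsmooth and nonconvex, and $F$ is a smooth expectation observed through samples of bounded variance. We modify the smoothing direct search method of Chen, Kelley, Xu, and Zhang, chiefly by adding a search on affine models of $F$. Under their smoothing assumptions, every accumulation point of the new method is Clarke stationary with probability one. Suppose also that $F$ has a Lipschitz Jacobian and that the smoothing of $G$ has a bounded, $O(1/\mu)$-Lipschitz gradient. Then an $\epsilon$-stationary point for the smoothing parameter $\mu=\epsilon^\nu$, $\nu\ge1$, costs
$$\tilde O\big(\epsilon^{-\max\{6-2\alpha,\,5\}}+\epsilon^{-2}\mu^{-2}\big)$$
simulation calls in expectation, where $\alpha\in[0,1]$ is the mean-square Hölder exponent of the noise. A variant without smoothing comes within distance $\mu$ of an $\epsilon$-stationary point of the nonsmooth problem at the same cost. We prove that no algorithm achieves a smaller exponent in every fixed dimension. Only simulation calls are counted. When $\nu>1$, and in the variant, the number of evaluations of the outer function is exponential in the dimension.

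**Key words.** direct search, Monte Carlo simulation, smoothing functions, Clarke stationarity, sample complexity, lower bounds

**AMS subject classifications.** 65K05, 90C15, 90C56, 90C60

## 1. Introduction.

Suppose that a simulation returns a random vector $\phi(\xi,x)\in R^m$ for each $x\in R^n$, and that its mean $F(x)=E[\phi(\xi,x)]$ is continuously differentiable. Given a locally Lipschitz function $G:R^{n+m}\to R$ and a compact box $X$ with nonempty interior, we want to solve
$$\min_{x\in X}\ f(x):=G(x,F(x)).\tag{1.1}$$
Examples include residuals of stochastic variational inequalities and $\ell_1$ fitting of a simulation model. We regard $G$ as cheap, and measure cost by the number of *calls*, that is, evaluations of $\phi$.

Let $\hat G(\cdot,\mu)$ be a smoothing of $G$, and put $\hat f(x,\mu)=\hat G(x,F(x),\mu)$. Following [5], we measure stationarity by
$$\chi(x;g)=\max_{x+d\in X,\ \|d\|\le1}(-d^Tg),\qquad \chi_\mu(x)=\chi(x;\nabla\hat f(x,\mu)),\qquad \tilde\chi(x)=\min_{g\in\partial f(x)}\chi(x;g),$$
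where $\partial f$ is the Clarke subdifferential [6]. A point is Clarke stationary when $\tilde\chi(x)=0$.

Chen, Kelley, Xu, and Zhang [5] apply coordinate search to Monte Carlo estimates of $\hat f$. Their main result, Theorem 3.1, says that with probability one $\liminf_k\chi_{\mu_k}(x_k)=0$ and *some* accumulation point is Clarke stationary. It gives no bound on the cost. Their estimate (3.16) certifies $\chi_\mu=O(\epsilon)$ only if each single function value uses at least of order $\epsilon^{-4}\mu^{-2}$ samples.

We strengthen this theorem for a modified algorithm. Assume that the noise has bounded variance and is $\alpha$-Hölder in mean square; for $\alpha=0$ the second condition is no restriction. Let $\mu=\epsilon^\nu$ with $\nu\ge1$, and put
$$\kappa=\max\{6-2\alpha,\ 5,\ 2+2\nu\}.\tag{1.2}$$
Below, $\tilde O$ hides powers of $\log(1/\epsilon)$ and constants that may depend on the dimensions.

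- Under the smoothing assumptions of [5], with probability one *every* accumulation point is Clarke stationary (Theorem 3.2(i)).
- If also $F'$ is Lipschitz and $\nabla\hat G$ is bounded and $O(1/\mu)$-Lipschitz, the whole run up to $\chi_\mu=O(\epsilon)$ takes $\tilde O(\epsilon^{-\kappa})$ calls in expectation (Theorem 3.2(ii)).
- If $F'$ and $G$ are Lipschitz, the same number of calls brings a variant within distance $\mu$ of a point with $\tilde\chi=O(\epsilon)$, with high probability. No smoothing is needed (Theorem 3.3).
- For either goal, every exponent below $\kappa$ fails in some fixed dimension, for all randomized algorithms (Theorem 4.1).

Thus $\mu$ enters the cost only through the additive term $(\epsilon\mu)^{-2}$, which is the price of estimating $F$ to accuracy $\epsilon\mu$ at one point. Moreover, common random numbers give no further gain in the exponent beyond $\alpha=1/2$, a value that still allows discontinuous sample paths.

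With exact values and $\mu\approx\epsilon$, smoothing direct search needs $\tilde O(\epsilon^{-3})$ evaluations [10]. Models of $F$ reduce this to $O(\epsilon^{-2})$ for convex $G$ [9], and give asymptotic convergence for certain nonconvex $G$ [15]. Section 2 gives $\tilde O(\epsilon^{-2})$ for nonconvex $G$ and every $\nu$.

The closest stochastic results are the prox-linear methods of Zhang and Xiao [21] and Tran-Dinh, Pham, and Nguyen [19]. They make a prox-linear residual smaller than $\epsilon$ with $O(\epsilon^{-5})$ samples. They require a convex or weakly convex $G$, smooth sample paths, and sampled Jacobians. We obtain the exponent 5 without any of these when $\alpha\ge1/2$ and $\nu\le3/2$. Liu, Luo, and Low [16] allow nonsmooth $F$ and reach the weaker $(\mu,\epsilon)$-Goldstein stationarity at the multiplicative cost $O(\mu^{-3}\epsilon^{-5})$. A Goldstein-type analysis of stochastic direct search is in [18]. For smooth $f$, Ha, Shashaani, and Pasupathy [12] obtain the exponents 6, 5, and 4 in noise models that correspond to $\alpha=0$, $1/2$, and $1$.

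Our algorithm uses several known ideas. The division into a surrogate search and a poll is from [2]. The refinement in Section 2 combines Ekeland's principle [8] with the slowly growing tolerance of gradient flow trapping [3, 13]. The estimates use medians of means [17] and binary-tree summation [7], with sample sizes graded as in multilevel Monte Carlo [11].

Our lower bounds use the chain argument of [4] and the Bernoulli masking of [1]. Those papers let the dimension grow with $1/\epsilon$; see [20] for bounds with function values. Since our constants depend on the dimension, we need it fixed. For exact oracles and smooth objectives, sharp bounds in fixed dimension were recently proved in [22, 23], and a recursive path construction appears in [24]. We give a self-contained construction that accommodates noise and composition.

Section 2 analyzes the search step with accurate models. Section 3 adds Monte Carlo estimates and proves the main theorem. Section 4 constructs worst-case problems, with one proof deferred to Appendix A.

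## 2. Direct search on affine models.

Write $\mathcal D=\{\pm e_1,\dots,\pm e_n\}$ and $X(x,r)=\{y\in X:\|y-x\|\le r\}$. Let $Y\subset R^m$ be a convex set containing all points within distance 1 of $F(X)$. We take $\hat G(\cdot,\mu)$ to be continuously differentiable, and use one constant $L$ in all assumptions.

ASSUMPTION 2.1. *The following hold for $\mu\in(0,1]$.*

*(i) $|f-\hat f(\cdot,\mu)|\le L\mu$ on $X$, and $\hat G(x,\cdot,\mu)$ is $L$-Lipschitz on $Y$ for each $x\in X$.*

*(ii) If $x_k\to x$ in $X$, $\mu_k\downarrow0$, and $\nabla\hat f(x_k,\mu_k)\to g$, then $g\in\partial f(x)$.*

*(iii) On $X$, $\nabla\hat f(\cdot,\mu)$ is bounded by $L$ and is $(L/\mu)$-Lipschitz.*

These conditions come from Assumption 2.1 and Section 3 of [5]. For the cost bounds we add the following.

ASSUMPTION 2.2. *(i) On $X$, $F'$ is bounded by $L$ and is $L$-Lipschitz.*

*(ii) On $X\times Y$, $\nabla\hat G(\cdot,\mu)$ is bounded by $L$ and is $(L/\mu)$-Lipschitz for $\mu\in(0,1]$.*

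For bounded $Y$, mollification of any locally Lipschitz $G$ at scale $\mu$ satisfies part (ii). In Sections 2 and 3, the constants $C$ and the meaning of "large $t$" depend only on $n,m,L,\nu$, and $X$.

LEMMA 2.1. *Let $x\in X$ and $a,h>0$. If $v^Tg\ge-a$ for every $v\in\mathcal D$ with $x+hv\in X$, then $\chi(x;g)\le n(a+h\|g\|)$.*

*Proof.* Let $x+d\in X$ and $\|d\|\le1$. Write $d=\sum_j|d_j|v_j$ with $v_j=\pm e_j$. If $x+hv_j\in X$, then $-|d_j|v_j^Tg\le a$. Otherwise $|d_j|<h$, because $X$ is a box. ∎

### 2.1. The search step.

Fix $\nu\ge1$. For an integer $t\ge2$, put
$$\epsilon=2^{-t},\quad \mu=\epsilon^\nu,\quad \eta=\frac{\epsilon}{t},\quad \Delta=\frac{\epsilon}{t^3},\quad K=\lceil\Delta^{-2}\rceil,\quad I=\lceil(\nu-1)t\rceil.\tag{2.1}$$
Level $i\in\{0,\dots,I\}$ has radius $r_i=2^{-i}\Delta$ and slope $\lambda_i=\epsilon+i\eta$. Note that
$$\mu/(2t^3)\le r_I\le\mu,\qquad \lambda_I\le(\nu+1)\epsilon.$$

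Let $H$ be an outer function, specified below, and let $\psi(x)=H(x,F(x))$. A step of level $i$ from $x\in X$ takes approximations $\tilde F$ of $F(x)$ and $\tilde J$ of $F'(x)$, and forms the model
$$\tilde\psi(y)=H\big(y,\tilde F+\tilde J(y-x)\big).$$
It then does one of two things.

- A *scan* returns a minimizer of $\tilde\psi(y)+\lambda_i\|y-x\|$ over the finite set $X(x,r_i)\cap(x+\Delta r_i\mathbb Z^n)$.
- A *descent* starts at $y=x$ with stencil size $h'=\epsilon r_i$. While $\|y-x\|\le r_i/2$ and some $v\in\mathcal D$ satisfies $y+h'v\in X$ and $\tilde\psi(y+h'v)<\tilde\psi(y)-\lambda_ih'$, it replaces $y$ by $y+h'v$. It returns the last $y$.

Both terminate, and both return a point $y\in X(x,r_i)$ with
$$\tilde\psi(y)+\lambda_i\|y-x\|\le\tilde\psi(x).\tag{2.2}$$
The step is *short* if $\|y-x\|\le r_i/2$.

**Algorithm** `model_search` $(x,t)$

1. Replace $x$ by the result of a step of level 0. Repeat until a step is short or $K$ steps have been taken.
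2. For $i=1,\dots,I$, replace $x$ by the result of one step of level $i$.
3. Return $x$.

The *smooth version* takes $H=\hat G(\cdot,\mu)$, and uses descents at level $I$ and scans at the other levels. The *nonsmooth version* takes $H=G$ and always scans.

PROPOSITION 2.2. *Let Assumption 2.2(i) hold. Suppose that each model of level $i$, built at a point $x$, satisfies*
$$\|\tilde F-F(x)\|\le Ct\Delta r_i,\qquad \|\tilde J-F'(x)\|\le C\Delta.\tag{2.3}$$
*For large $t$, the output $x^+$ of* `model_search`$(x^0,t)$ *has the following properties.*

*(i) In the smooth version, under Assumption 2.2(ii), $\psi(x^+)\le\psi(x^0)+\epsilon/2$ and*
$$v^T\nabla\psi(x^+)\ge-C\epsilon\quad\text{for all }v\in\mathcal D\text{ with }x^++\epsilon r_Iv\in X.\tag{2.4}$$
*In particular, $\chi_\mu(x^+)\le C\epsilon$.*

*(ii) In the nonsmooth version, if $G$ is $L$-Lipschitz on $X\times Y$, some $x'\in X(x^+,\mu)$ is a local minimizer over $X$ of $f+(\nu+2)\epsilon\|\cdot-x'\|$. In particular, $\tilde\chi(x')\le(\nu+2)\epsilon$.*

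*Proof.* In both cases $\psi$ is $C$-Lipschitz on $X$. Consider a step of level $i$ from $x$ to $y$. By (2.3) and Taylor's theorem,
$$\|F(w)-\tilde F-\tilde J(w-x)\|\le Ct\Delta r_i=C\eta r_i/t\qquad(w\in X(x,r_i)).\tag{2.5}$$
For large $t$ the affine model therefore takes its values in $Y$, and $|\tilde\psi-\psi|\le C\eta r_i/t$ on $X(x,r_i)$. Put $\delta_i=\eta r_i/8$. Then (2.2) gives
$$\psi(y)+\lambda_i\|y-x\|\le\psi(x)+\delta_i.\tag{2.6}$$

Suppose that the step is a scan, and let $w\in X(x,r_i)$. Rounding each coordinate of $w-x$ toward zero gives a scanned point within $\sqrt n\,\Delta r_i$ of $w$. Hence, for large $t$,
$$\psi(y)+\lambda_i\|y-x\|\le\psi(w)+\lambda_i\|w-x\|+\delta_i.$$
If the scan is short, then $X(y,r_i/2)\subset X(x,r_i)$, and the triangle inequality gives
$$\psi(w)\ge\psi(y)-\lambda_i\|w-y\|-\delta_i\qquad(w\in X(y,r_i/2)).\tag{2.7}$$

By (2.6), a step of level 0 that is not short lowers $\psi$ by at least $\epsilon\Delta/4$. There are at most $C/(\epsilon\Delta)<K$ such steps. So level 0 ends with a short step.

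All later steps are short as well. Indeed, let a short scan of level $i$ be followed by a step of level $i+1$ and length $s\le r_{i+1}=r_i/2$. Apply (2.7) to the first step and (2.6) to the second. This gives
$$\lambda_{i+1}s-\delta_{i+1}\le\lambda_is+\delta_i,$$
so $s\le3\delta_{i+1}/\eta=3r_{i+1}/8$.

(i) The steps that are not short lower $\psi$, and the others raise it by at most $\sum_i\delta_i\le\epsilon/2$ in total. The last step is a short descent, so it stopped because no stencil point gave sufficient decrease. On the last ball, $\nabla\tilde\psi$ is $(C/\mu)$-Lipschitz. Since $h'\le\epsilon\mu$, every feasible stencil direction satisfies
$$v^T\nabla\tilde\psi(x^+)\ge-\lambda_I-Ch'/\mu\ge-C\epsilon.$$
The chain rule, (2.3), and (2.5) give
$$\|\nabla\tilde\psi(x^+)-\nabla\psi(x^+)\|\le Ct\Delta r_I/\mu+C\Delta\le C\epsilon.$$
This proves (2.4), and Lemma 2.1 then bounds $\chi_\mu(x^+)$.

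(ii) Now (2.7) holds with $i=I$ and $y=x^+$. Let $x'$ minimize $f(w)+(\lambda_I+\eta)\|w-x^+\|$ over $X(x^+,r_I/2)$. Comparing with $w=x^+$ and using (2.7) gives $\|x'-x^+\|\le r_I/8$. So the ball constraint is inactive at $x'$. By the triangle inequality, $x'$ is a local minimizer over $X$ of $f+(\nu+2)\epsilon\|\cdot-x'\|$.

Clarke's necessary condition and sum rule [6] then give $g\in\partial f(x')$ such that $-g$ is within $(\nu+2)\epsilon$ of the normal cone to $X$ at $x'$. This bounds $\tilde\chi(x')$. ∎

If $F$ is computed exactly, one-sided differences with increment $\Delta$ satisfy (2.3). The search then needs only $(n+1)(K+I)=\tilde O(\epsilon^{-2})$ values of $F$, for every $\nu$.

A scan makes no calls, but it evaluates $H$ at $O(\Delta^{-n})$ points. For convex $H$ one can instead solve the convex problem over $X(x,r_i)$, and the proof is unchanged. For $\nu=1$ the smooth version never scans, and under (2.3) each descent makes $O(\epsilon^{-2})$ moves.

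## 3. The method with Monte Carlo simulations.

Let $\phi$ be jointly measurable, and put $\zeta(x)=\phi(\xi,x)-F(x)$.

ASSUMPTION 3.1. *For a known $\alpha\in[0,1]$ and all distinct $x,y\in X$,*
$$E\|\zeta(x)\|^2\le L^2,\qquad E\|\zeta(x)-\zeta(y)\|^2\le L^2\|x-y\|^{2\alpha}.$$

For $\alpha=0$ the second bound follows from the first after doubling $L$. The indicator $\phi(\xi,x)=\mathbf 1(\xi\le x)$ has $\alpha=1/2$ if $\xi$ has a bounded density. The sub-exponential Lipschitz integrands of [5, Appendix B] have $\alpha=1$.

The abstract Assumption 3.1 of [5] asks only for accuracy with a fixed positive probability, and it cannot support our conclusion. For example, on $[0,1]$ let the oracle return $x$ or $-x$ according to an independent fair coin for each sample size. It meets that assumption for both objectives $x$ and $-x$, which have no common stationary point.

Put $B=2\lceil3\nu t\rceil+1$. We use two estimates, each with a tolerance $a>0$ and each computed from fresh samples.

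- $\mathrm{Val}(x;a)$ is the componentwise median of $B$ independent averages, each of $\lceil a^{-2}\rceil$ samples of $\phi(\xi,x)$.
- $\mathrm{Diff}(x,y;a)$ is formed in the same way from averages of $\lceil\|x-y\|^{2\alpha}a^{-2}\rceil$ samples of $\phi(\xi,x)-\phi(\xi,y)$. It is zero if $x=y$.

They estimate $F(x)$ and $F(x)-F(y)$. An estimate is *accurate* if its error is at most $4\sqrt m\,La$. By Chebyshev's inequality, one component of one average errs by more than $4La$ with probability at most $1/16$. Hence, conditionally on the past,
$$\mathrm{Prob}(\text{the estimate is not accurate})\le m\,2^B16^{-B/2}\le m\mu^6.\tag{3.1}$$

Assume that $\epsilon$ is at most half the shortest side of $X$. The models in `model_search` are built as follows.

- Column $j$ of $\tilde J$ is $\pm\Delta^{-1}\mathrm{Diff}(x\pm\Delta e_j,x;\Delta^2)$, with a sign that makes $x\pm\Delta e_j$ feasible.
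- At a level $i\ge1$, $\tilde F=\mathrm{Val}(x;\Delta r_i)$.
- At level 0, with successive centers $z_0,z_1,\dots$, we take
$$\tilde F_0=\mathrm{Val}(z_0;\Delta^2),\qquad \tilde F_j=\tilde F_{j'}+\mathrm{Diff}(z_j,z_{j'};\Delta^2),\tag{3.2}$$
where $j-j'$ is the largest power of two dividing $j$.

LEMMA 3.1. *With these models,* `model_search` *makes at most $Ct^{20}\epsilon^{-\kappa}$ calls. If Assumption 2.2(i) holds and all estimates are accurate, then (2.3) holds.*

*Proof.* Passing from $j$ to $j'$ deletes one nonzero binary digit. So $\tilde F_j$ is a sum of at most $Ct$ estimates whose targets telescope to $F(z_j)$, and its error is at most $Ct\Delta^2$. The rest of (2.3) follows from the definitions and Taylor's theorem.

Put $\alpha'=\min\{2\alpha,1\}$. At most $K/2^k$ indices $j$ have $j-j'=2^k$, and for them $\|z_j-z_{j'}\|\le2^k\Delta$. Since $X$ is bounded,
$$\|z_j-z_{j'}\|^{2\alpha}\le C(2^k\Delta)^{\alpha'}\le C2^k\Delta^{\alpha'}.$$
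There are at most $Ct$ values of $k$. Hence (3.2) takes at most
$$CtBK\Delta^{\alpha'-4}\le Ct^2\Delta^{-(6-\alpha')}$$
calls, and $6-\alpha'=\max\{6-2\alpha,5\}$.

The Jacobians take at most $CB(K+I)\Delta^{2\alpha-4}$ calls, which obeys the same bound. The values at levels $i\ge1$ take at most $CB(\Delta r_I)^{-2}\le Ct^{13}(\epsilon\mu)^{-2}$ calls. Substituting $\Delta=\epsilon/t^3$ completes the proof. ∎

We now combine the search with a poll. At stage $t$ we use (2.1) and
$$h=\mu\sqrt\epsilon,\qquad \tau=t\epsilon\mu,\qquad \tilde f(y)=\hat G\big(y,\mathrm{Val}(y;\epsilon\mu),\mu\big).$$
A subscript $t$ indicates the stage when needed. Let $t_0\ge2$ be the least integer for which $2^{-t_0}$ is at most half the shortest side of $X$.

**Algorithm** `mc_model_search` $(x,\nu,\alpha)$

For $t=t_0,t_0+1,\dots$:

1. *Search.* Let $y$ be the output of the smooth version of `model_search`$(x,t)$. If $\tilde f(y)\le\tilde f(x)+\epsilon$, set $x\leftarrow y$.
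2. *Poll.* Repeat at most $\lceil1/(\epsilon\mu)\rceil$ times:
   - Record $x$ as the next iterate $x_k$.
   - Estimate $\tilde f$ at $x$ and at all feasible points $x+hv$, $v\in\mathcal D$. Let $\hat y$ be the best of the latter.
   - If $\tilde f(\hat y)<\tilde f(x)-\tau$, set $x\leftarrow\hat y$. Otherwise (*stencil failure*) leave the loop.
3. Set $\tilde x_t=x$.

Let $W_t$ be the total number of calls up to the end of stage $t$. Our main result is the following.

THEOREM 3.2. *Let Assumptions 2.1 and 3.1 hold, and start Algorithm* `mc_model_search` *at any point of $X$.*

*(i) With probability one, $\chi_{\mu_t}(\tilde x_t)\to0$, and every accumulation point $\bar x$ of $\{x_k\}$ satisfies $\tilde\chi(\bar x)=0$.*

*(ii) If Assumption 2.2 also holds, then for all large $t$, with $\kappa$ given by (1.2),*
$$\mathrm{Prob}\big(\chi_{\mu_t}(\tilde x_t)\le C\epsilon_t\big)\ge1-\mu_t^2,\qquad E[W_t]\le Ct^{20}\epsilon_t^{-\kappa}.$$

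*Proof.* Let $\mathcal E_t$ be the event that all estimates of stage $t$ are accurate. There are at most $Ct^6\mu^{-2}$ of them, so (3.1) gives $\mathrm{Prob}(\mathcal E_t)\ge1-\mu_t^2$ for large $t$. Write $\psi_t=\hat f(\cdot,\mu_t)$. On $\mathcal E_t$ and for large $t$, Assumption 2.1(i) shows that every computed value satisfies
$$|\tilde f(y)-\psi_t(y)|\le C\epsilon\mu\le\tau/4.\tag{3.3}$$
By Assumption 2.1(iii), feasible stencil points satisfy
$$|\psi_t(x+hv)-\psi_t(x)-hv^T\nabla\psi_t(x)|\le\frac{Lh^2}{2\mu}=\frac{L\epsilon\mu}{2}.\tag{3.4}$$

(i) By the Borel–Cantelli lemma, with probability one $\mathcal E_t$ occurs for all but finitely many $t$. Fix such a run, and consider only late stages.

A successful poll lowers $\psi_t$ by at least $\tau/2$. So a stage has at most $C/\tau<1/(\epsilon\mu)$ successful polls, and it ends in stencil failure. At that point (3.3) and (3.4) give $v^T\nabla\psi_t(\tilde x_t)\ge-C\tau/h$ for all feasible $v$. By Lemma 2.1,
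$$\chi_{\mu_t}(\tilde x_t)\le Ct\sqrt{\epsilon_t}\to0.$$

Let $a_k=\psi_t(x_k)$, where $t$ is the stage of $x_k$. This sequence is bounded and decreases within each stage. From stage $t$ to stage $t+1$ it rises by at most $2L\mu_t+2\epsilon_{t+1}$, which is summable. Hence $\{a_k\}$ converges.

Suppose that an accumulation point $\bar x$ has $\tilde\chi(\bar x)>0$. We claim that there are $c,\rho>0$ such that, at all late stages, every $x\in X(\bar x,2\rho)$ has a direction $v\in\mathcal D$ with
$$x+h_tv\in X,\qquad v^T\nabla\psi_t(x)\le-c.\tag{3.5}$$
If not, Lemma 2.1 gives points $y_j\to\bar x$ and stages $t_j\to\infty$ with $\chi_{\mu_{t_j}}(y_j)\to0$. Along a subsequence the gradients converge to some $g\in\partial f(\bar x)$. If $\bar x+d\in X$ and $\|d\|<1$, then $\bar x+d-y_j$ is eventually admissible in the definition of $\chi$ at $y_j$. So $d^Tg\ge0$. This gives $\tilde\chi(\bar x)=0$, a contradiction, and the claim follows.

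We finish with the complete polling argument of [14]. Since $\tau/h\to0$, (3.3)–(3.5) show that every late poll centered in $X(\bar x,2\rho)$ succeeds and lowers $a_k$ by at least $ch/2$. A stage that visits $X(\bar x,\rho)$ must therefore leave $X(\bar x,2\rho)$ before its stencil failure. In doing so it lowers $a_k$ by at least $c\rho/2$. This happens at infinitely many stages, which contradicts the convergence of $\{a_k\}$.

(ii) Let $t$ be large and let $\mathcal E_t$ occur. By Lemma 3.1, Proposition 2.2(i) applies. By (3.3), the search point $x^+$ is accepted. Since $h\ge\epsilon r_I$, (2.4) and (3.4) give
$$\psi_t(x^++hv)-\psi_t(x^+)\ge-C\epsilon\mu\ge-\tau/2$$
at every feasible stencil point. So the first poll fails, $\tilde x_t=x^+$, and $\chi_{\mu_t}(\tilde x_t)\le C\epsilon_t$.

The expected number of polls at stage $t$ is thus at most $1+\mu^2\lceil1/(\epsilon\mu)\rceil\le3$. Each poll, and the acceptance test, takes at most $Ct(\epsilon\mu)^{-2}$ calls. Add the bound of Lemma 3.1 and sum over the stages. The finitely many early stages have a deterministically bounded cost. ∎

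THEOREM 3.3. *Let Assumptions 2.2(i) and 3.1 hold, and let $G$ be $L$-Lipschitz on $X\times Y$. For large $t$, the nonsmooth version of* `model_search`*, with the models above, makes at most $Ct^{20}\epsilon^{-\kappa}$ calls. With probability at least $1-\mu^2$, its output is within distance $\mu$ of a point $x'\in X$ such that*
$$f(y)\ge f(x')-(\nu+2)\epsilon\|y-x'\|\quad\text{for all }y\in X\text{ near }x'.$$
*In particular, $\tilde\chi(x')\le(\nu+2)\epsilon$.*

*Proof.* By (3.1), all estimates are accurate with probability at least $1-\mu^2$. Apply Lemma 3.1 and Proposition 2.2(ii). ∎

## 4. Worst-case problems.

We now allow any randomized algorithm that knows $G$ and $\hat G$. At each call it chooses a point $x$ and an index $j$, and observes $\phi(\xi^j,x)$. The samples $\xi^1,\xi^2,\dots$ are independent and are not themselves observed. They may be reused at will.

The algorithm *succeeds* if its output $x\in X$ meets either of two conditions:

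- $\chi_{\mu'}(x)\le\epsilon$ for some $\mu'\le\mu=\epsilon^\nu$;
- $x$ is within distance $\mu$ of a point $x'\in X$ with $\tilde\chi(x')\le\epsilon$.

THEOREM 4.1. *Let $\alpha\in[0,1]$, $\nu\ge1$, and $\kappa'<\kappa$. There are $n$, $m$, and $L$ such that the following holds on $X=[-1,1]^n$ for every small $\epsilon$. For suitable $G$ and $\hat G$, every algorithm that makes at most $\epsilon^{-\kappa'}$ calls succeeds with probability less than $2/3$ on some $\phi$ for which all the hypotheses of Theorems 3.2 and 3.3 hold.*

We treat the three terms of (1.2) in Sections 4.1, 4.3, and 4.4. In each example $\hat G(\cdot,\mu')=G$ for $\mu'\le\mu$. So Assumption 2.1(ii) is automatic, and the first kind of success implies the second. Assumption 2.1(iii) follows from Assumption 2.2 after enlarging $L$.

From here on, letters used for algorithmic parameters are reused, and $C$ is independent of $\epsilon$. Fix a smooth nondecreasing function $\vartheta$ with $\vartheta(s)=s$ for $s\le2$ and $\vartheta(s)=3$ for $s\ge3$. In any dimension, put $\Theta(y)=\vartheta(\|y\|)y/\|y\|$ and $\Theta(0)=0$.

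### 4.1. The exponent $2+2\nu$.

Let $n=m=1$. Let $U$ be smooth and even, with $U=0$ on $[0,1]$, $U'\ge0$ on $[1,2]$, and $U'=1$ on $[2,\infty)$. Put
$$G(x,y)=\mu U(x/\mu)-\mu\,\Theta(x/\mu)\Theta(y/\mu).$$
For $\mu'>\mu$ take $\hat G(x,y,\mu')=\mu'U(x/\mu')$. Let $\phi=\pm4\epsilon\mu\,\xi/q$, where $\xi$ is Bernoulli with mean $q=(\epsilon\mu)^2$. All assumptions hold with an absolute constant $L$.

With the plus sign, $f'(x)=U'(x/\mu)-4\epsilon\Theta'(x/\mu)\le-4\epsilon$ for $x\le\mu$. So success requires a positive output. With the minus sign it requires a negative output. In $1/(4q)$ calls, all answers are zero with probability at least $3/4$, and then the two runs coincide. For one of the signs the probability of success is therefore at most $5/8$.

### 4.2. Mazes.

For the other two exponents we build functions whose stationary points can be found only by learning many hidden keys in order. Fix an integer $d\ge2$ and let $\rho$ be large. Constants may depend on $d$ but not on $\rho$.

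The variables are divided into *blocks* $a$, with radii $R_a\ge1$. The *keys* are independent, and each is uniform on a finite set of at least $\rho^{d-1}/C$ values. The possible values of a key have pairwise disjoint closed *cells*. A point *hits* the key if it lies in the cell of the key's actual value. The keys are divided into groups $1,\dots,M$.

DEFINITION 4.2. *A maze with parameters $g,A,M\ge1$ assigns smooth functions $V=V_0+V_1+\dots+V_M$ and $S$ to each choice of distinct keys, with the following properties.*

*(M1) $|V|\le g$ and $0\le S\le1$. The Hessians of $V$ and $gS$ are bounded by $A$, and their gradients in block $a$ are bounded by $AR_a$.*

*(M2) Suppose that $S<1$ at a point where $\|a\|\le2R_a$ for all blocks. Then some unit vector $v$, supported in one block $a$, has $\partial_vV\le-1$ and $\partial_vS\ge0$. If $\|a\|>R_a$, it also has $v^Ta\le0$.*

*(M3) Let $0\le k<M$. At a point that hits no key of the groups beyond $k$, we have $S=0$ and $V_i=0$ for $i\ge k+2$. Moreover, the values of $V_0,\dots,V_k$ there are determined by the point and the first $k$ groups.*

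LEMMA 4.3. *Take a maze with parameters $(g,A,M)$ and radii at most $\rho g$, and let $T=\lceil g\rceil$. From independent copies $(V^{(j)},S^{(j)})$, $0\le j<T$, and $T$ new keys, one can build a maze $(V',S')$ with parameters $(C\rho g^2,C\rho A,TM)$. It has $3d+1$ new variables, largest radius $\rho g$, and the following properties.*

*(i) $V'_{jM+i}=w_jV_i^{(j)}$ for $1\le i\le M$. The weights $w_j$ take values in $[0,1]$, their first two derivatives are bounded by $C/g$, and at most three are nonzero at any point.*

*(ii) At a point that hits no key beyond group $k$, the weights are determined by the first $k$ groups, and $w_j=0$ if $jM>k$.*

*(iii) Every point within distance 1 of $\{S'>0\}$ hits a key of the last group.*

The proof is in Appendix A. For a maze $(V,S)$ produced by this lemma, with parameters $(g,A,M)$, put
$$\ell=\frac1{4\max_aR_a},\qquad \Pi=A\sum_a(\|a\|-R_a)_+^2,\qquad f(x)=\frac{\ell^2}{A}(V+\Pi)(x/\ell).\tag{4.1}$$
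By (M1), $\nabla f$ is 3-Lipschitz and is bounded on $X$ independently of $\rho$. We use simulations of the form
$$\phi(\xi,x)=F_0(x)+q^{-1}\sum_{i=1}^M\xi_iF_i(x),\tag{4.2}$$
where the $\xi_i$ are independent Bernoulli variables with mean $q$. Then
$$E\|\zeta(x)\|^2\le q^{-1}\sum_{i\ge1}\|F_i(x)\|^2,\qquad E\|\zeta(x)-\zeta(y)\|^2\le q^{-1}\sum_{i\ge1}\|F_i(x)-F_i(y)\|^2.\tag{4.3}$$

LEMMA 4.4. *Suppose that the function (4.1) equals $G(x,F(x))$, where $G$ does not depend on the keys and $F$ is the mean of (4.2). Suppose that the functions $F_i(\ell\,\cdot)$ satisfy (M3) in place of the $V_i$, that there are at most $CM$ keys, and that*
$$\epsilon\le\ell/(3A),\qquad M^2/q=o(\rho^{d-1}).$$
*Then for large $\rho$, every algorithm with at most $M/(4q)$ calls succeeds with probability less than $2/3$ for some choice of distinct keys.*

*Proof.* We first locate the successful outputs. If $\|a\|>2R_a$ for some block, then by (M1) the derivative of $V+\Pi$ along $-a/\|a\|$ is at most $-1$. If there is no such block and $S<1$, then (M2) gives a direction with the same property, because $\Pi$ does not increase along it.

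Let $x'\in X$ have $S(x'/\ell)<1$. If a block of $x'$ has norm greater than $1/2$, we can move it a distance $1/2$ toward zero within $X$. Otherwise every move of length $1/2$ is feasible. In both cases $\tilde\chi(x')\ge\ell/(2A)>\epsilon$. Since $\mu\le\ell$, Lemma 4.3(iii) shows that a successful output, divided by $\ell$, hits a key of group $M$.

Now draw the keys at random, and define an auxiliary run with a counter $k$, initially 0. Answer each call $(x,\xi^j)$ as though $x/\ell$ hit no key beyond group $k$. By (M3), the answer needs only the first $k$ groups if $\xi^j_{k+1}=0$. If $\xi^j_{k+1}=1$, it needs the first $k+1$ groups, and we increase $k$ by one. Any value that (M3) leaves undefined is set to zero. Stop if $k$ reaches $M$.

Given the past of this run, the keys beyond group $k$ are uniform. The coin $\xi^j_{k+1}$ is either new or already known to be zero. With $Q\le M/(4q)$ calls we therefore have three bounds.

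- The counter reaches $M$ with probability at most $qQ/M\le1/4$, by Markov's inequality.
- Some query, or the output, hits a key beyond the current group with probability at most $C(Q+1)M\rho^{1-d}=o(1)$.
- Two keys coincide with probability at most $CM^2\rho^{1-d}=o(1)$.

Outside these events the auxiliary run is the true run, and it does not succeed. Averaging over the choices of distinct keys proves the lemma. ∎

We fix some auxiliary objects for the constructions.

- $\beta$ is smooth, with $\beta=1$ on $(-\infty,0]$, $\beta'<0$ on $(0,1)$, and $\beta=0$ on $[1,\infty)$.
- $\sigma(s)=1-\beta(2s-\frac12)$. It equals 0 for $s\le1/4$ and 1 for $s\ge3/4$.
- $\gamma$ and $\Gamma$ are smooth, nondecreasing, and constant on $[0,1/2]$, with first two derivatives bounded by $C$. They satisfy $\gamma'\ge1$ on $[1,5]$, $\gamma=0$ on $[6,\infty)$, $\Gamma'\ge1$ on $[1,3\rho]$, and $\Gamma=0$ on $[4\rho,\infty)$.
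- $\Sigma$ is a maximal 20-separated subset of $\{p\in R^d:20\le\|p\|\le\rho\}$.

### 4.3. The exponent $6-2\alpha$.

Take one block $y\in R^d$ of radius $\rho$, and one key $p\in\Sigma$ with cell $\{\|y-p\|\le7\}$. Put
$$V_0=0,\qquad V_1=\Gamma(\|y-p\|),\qquad S=\beta(\|y-p\|-2).$$
This is a maze with $g,A\asymp\rho$ and $M=1$. For (M2), move toward $p$.

Apply Lemma 4.3 a fixed number $J\ge1$ of times, and put $N=2^J$. After $j$ applications $\rho g\asymp\rho^{2^{j+1}}$. So the final maze has at most $(J+1)M$ keys, and
$$\ell\asymp\rho^{-N},\qquad A\asymp\rho^{J+1},\qquad M\asymp\rho^{2N-J-2}.$$

Take $m=1$ and $G(x,y)=\hat G(x,y,\mu')=y$. Let $F_i(x)=(\ell^2/A)V_i(x/\ell)$, with $\Pi$ added to $V_0$. By Lemma 4.3(i), for $i\ge1$ we have $|F_i|\le C\ell^2$ and $\|\nabla F_i\|\le C\ell$, and at most $3^J$ of these terms are nonzero at any point. Hence
$$\sum_{i\ge1}|F_i(x)-F_i(y)|^2\le C\ell^4\min\{1,\|x-y\|/\ell\}^2\le C\ell^{4-2\alpha}\|x-y\|^{2\alpha}.$$
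By (4.3), Assumption 3.1 holds with $q=\ell^{4-2\alpha}$ and with $L$ independent of $\rho$.

Take $d=8N+6$, and choose $\rho\asymp\epsilon^{-1/(N+J+1)}$ with $\epsilon\le\ell/(3A)$. Lemma 4.4 applies, and
$$M/q\asymp\epsilon^{-((6-2\alpha)N-J-2)/(N+J+1)}.$$
The exponent tends to $6-2\alpha$ as $J\to\infty$.

### 4.4. The exponent 5.

Here the outer function will turn a small, slowly varying component of $F$ into a descent direction. Fix $N\ge2$, and take one block $y\in R^d$ of radius $R=\rho^N$. The key $p$ lies in a maximal $(20/\rho)$-separated subset of the unit sphere. With $s=\|y\|$, its cell is $\{s\ge1,\ \|y/s-p\|\le7/\rho\}$.

Let $H$ be smooth, with $H=0$ on $[0,1]$, $H(s)=2s$ on $[2,2R]$, $H$ constant on $[3R,\infty)$, and $|H'|,|H''|\le C$. Put
$$c=\beta(\rho\|y/s-p\|-2),\qquad V_0=H(s)(1-2c),\qquad V_1=-Kp^T\Theta(y),\qquad S=\sigma(c)\,\sigma(s/R),$$
where $K$ is a large constant times $\rho$. Near $y=0$, $V_0$ and $S$ are zero. The $k$th derivatives of $c$ are $O((\rho/s)^k)$ for $k=1,2$. So (M1) holds with $g\asymp R$ and $A\asymp\rho^2$. Property (M3) holds with $M=1$.

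We verify (M2). If $s\le2$, then $S=0$ nearby and $\|\nabla V_0\|\le C\rho$, so $v=p$ works. Let $2<s\le2R$. When $y/s\ne\pm p$, let $v_*$ be the unit vector orthogonal to $y$ that points toward $p$. Along $v_*$, both $V_0$ and $V_1$ have nonpositive derivative, and $S$ has nonnegative derivative. There are four cases.

- If $c\ge3/4$, then $S<1$ forces $s<R$. Take $v=y/s$.
- If $1/4<c<3/4$, take $v=v_*$. Then $\partial_vV_0\le-\rho/C\le-1$.
- If $c\le1/4$, and either $s\ge3$ or $p^Ty\le0$, take $v=-y/s$. Then $\partial_vV_0\le-1$, $\partial_vV_1\le0$, and $\nabla S=0$.
- Otherwise $s<3$, and the angle between $y$ and $p$ lies in $[2/\rho,\pi/2]$. Take $v=v_*$. Then $\partial_vV_1\le-K/(C\rho)\le-1$.

Apply Lemma 4.3 once, and let $p^{(j)}$ be the key of copy $j$. The new maze has
$$M\asymp\rho^N,\qquad \ell\asymp\rho^{-N-1},\qquad A\asymp\rho^3.$$
Let $x_*$ be the block of $x$ that corresponds to $y$. Take $m=1+d$, and put
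$$F_0(x)=\frac{\ell^2}{A}\big((V_0'+\Pi)(x/\ell),\,0\big),\qquad F_{j+1}(x)=\frac{\ell^2K}{A}\big(0,\,w_j(x/\ell)\,p^{(j)}\big),$$
$$G(x,y_1,y_2)=y_1-\ell\,\Theta(y_2/\ell)^T\Theta(x_*/\ell).$$
The second component of $F$ has norm at most $2\ell$, so $G(x,F(x))$ is the function (4.1).

Take $\hat G=G$ for $\mu'\le\ell$ and $\hat G=y_1$ for $\mu'>\ell$. We have $|G-y_1|\le9\ell$, $\|\nabla G\|\le C$, and $\|\nabla^2G\|\le C/\ell$. The first two derivatives of $V'-V_0'$ are $O(\rho)$, so $F'$ is bounded and Lipschitz on $X$ uniformly in $\rho$. Thus Assumptions 2.1 and 2.2 hold.

By Lemma 4.3(i), $w_j(\cdot/\ell)$ is $C\rho$-Lipschitz. So for $i\ge1$, $F_i$ is bounded by $C\ell^2$ and is $C\ell^2$-Lipschitz. By (4.3), Assumption 3.1 holds with $q=\ell^4$ for $\alpha=1$, and hence for every $\alpha$.

Take $d=8N+6$, and choose $\rho\asymp\epsilon^{-1/(N+4)}$ with $\epsilon\le\ell/(3A)$. Lemma 4.4 applies, and
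$$M/q\asymp\epsilon^{-(5N+4)/(N+4)}.$$
The exponent tends to 5 as $N\to\infty$. This completes the proof of Theorem 4.1. ∎

## 5. Conclusions.

Under Assumptions 2.1 and 3.1, every accumulation point of Algorithm `mc_model_search` is Clarke stationary with probability one. With Assumption 2.2 as well, its simulation cost has exponent $\max\{6-2\alpha,5,2+2\nu\}$, and no smaller exponent is valid in all dimensions.

Three questions remain open here. The dimension in Sections 4.3 and 4.4 grows as $\kappa'$ approaches $\kappa$, so we have not determined the best exponent in each given dimension. The lower bounds use noise with bounded variance but no uniform tail bound. Finally, for nonconvex $G$ and $\nu>1$, we do not know whether the same number of calls is possible with arithmetic cost polynomial in $n$.

## Appendix A. The proof of Lemma 4.3.

Three blocks take turns holding the new keys. While two of them hold $p_{j-1}$ and $p_j$, the third is drawn toward $p_{j+1}$, but only once copy $j$ has been solved. One more variable removes all other stationary points.

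### A.1. The chain.

Let $p_1,\dots,p_T\in\Sigma$ be the new keys, assumed distinct, and let $p_{-1}=p_0=0$. For $u=(u_0,u_1,u_2)\in R^{3d}$, put
$$r_j=\|u_{j\bmod3}-p_j\|\quad(-1\le j\le T),$$
and $r_j=\infty$ for other $j$. The cell of $p_j$ is $\{r_j\le7\}$. *Move $j$* is the unit direction that takes $u_{j\bmod3}$ toward $p_j$. It does not point outward when $\|u_{j\bmod3}\|>\rho$. By separation,
$$r_i+r_j\ge20\qquad(i\ne j,\ i\equiv j \bmod 3).\tag{A.1}$$
Define
$$b_j=\beta(r_j-2),\quad c_j=\beta(r_j-4),\quad \theta_j=c_{j-1}c_j(1-c_{j+1}),\quad W=\sum_{j=0}^Tb_{j-1}b_j(1-b_{j+1}),\quad O=b_{-1}b_0.$$

Suppose that $r_{j-1},r_j\le5$. By (A.1), near $u$ only the indices $j-1,j,j+1$ can contribute to $W$ or have $\theta\ne0$. Also one of $b_{j-2},b_{j+1}$ vanishes near $u$. Hence, near $u$,
$$W=b_i\big(1-(1-b_{i-1})(1-b_{i+1})\big)\quad\text{with }i=j-1\text{ or }i=j.\tag{A.2}$$
It follows that $b_{j-1}b_j\le W\le1$ everywhere, for all $j$. It also follows that a move $i$ with $0<r_i\le5$ decreases neither $W$ nor any $b_j$.

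Regard (A.2) as a function of three distances in $[2,3]^3$. Its gradient is nonzero wherever its value lies in $[1/4,3/4]$. Indeed, if $b_i<1$, the derivative in $r_i$ is nonzero. If $b_i=1$, then $b_{i-1},b_{i+1}<1$ and one of them is positive. Compactness gives an absolute constant $c_*>0$ such that
$$\tfrac14<W<\tfrac34\ \Longrightarrow\ \partial_vW\ge c_*\ \text{ along some move }i\text{ with }2<r_i<3.\tag{A.3}$$
The same statement holds for $O$.

Given numbers $s_j\in[0,1]$ and $|\lambda_j|\le1$, put
$$P=\sum_{j=0}^T\theta_jQ_j,\qquad Q_j=-K_1j+\gamma(r_{j-1})+\gamma(r_j)+\gamma(r_{j+1})+s_j\Gamma(r_{j+1})+\lambda_j.$$
Here $K_1=3\sup|\gamma|+\sup|\Gamma|+2\le C\rho$, so that $Q_{j+1}\le Q_j$.

LEMMA A.1. *Let $W>0$, $b_{T-1}b_T<1$, and $\|u_i\|\le2\rho$ for all $i$. Then one of the following holds.*

*(a) Some move $v$ has $\partial_vP\le-1$, $\partial_vW\ge0$, and $\partial_v(b_{T-1}b_T)\ge0$.*

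*(b) Some $j<T$ has $s_j<1$ and $\theta_j=1$, and all other $\theta_i$ vanish.*

*Proof.* Let $j$ be the largest index with $r_{j-1},r_j<3$. Near $u$ we have $c_{j-1}=c_j=1$ and $c_{j+2}=0$. Hence
$$P=(1-c_{j+1})Q_j+c_{j+1}Q_{j+1},$$
where the last term is absent if $j=T$.

If $r_{j+1}\le5$, then $r_{j+1}\ge3$ by maximality. Moreover,
$$\frac{\partial P}{\partial r_{j+1}}=\gamma'(r_{j+1})+(1-c_{j+1})s_j\Gamma'(r_{j+1})+\beta'(r_{j+1}-4)(Q_{j+1}-Q_j)\ge1.$$
So move $j+1$ gives (a).

If $r_{j+1}>5$, then $P=Q_j$ near $u$. If $r_i\ge1$ for some $i\in\{j-1,j\}$, move $i$ gives (a). Otherwise $b_{j-1}=b_j=W=1$ near $u$, and so $j<T$. By maximality, the nonnegative function $b_{T-1}b_T$ vanishes at $u$, and therefore so does its gradient. If $s_j=1$, move $j+1$ gives (a), because $r_{j+1}\le3\rho$. If $s_j<1$, we have (b). ∎

Let $P^-$ be the function $P$ of the reversed chain, in which $r_j$ is replaced by $r_{T-1-j}$, with all $s_j=1$ and $\lambda_j=0$. Reversal leaves $W$ unchanged, since $W$ is the sum over consecutive pairs minus the sum over consecutive triples. So where $W>0$ and $O<1$, alternative (a) holds for $P^-$, with $O$ in place of $b_{T-1}b_T$.

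### A.2. The new maze.

Let $y$ denote the variables of the given maze, shared by all copies. In $P$ take $s_j=S^{(j)}(y)$ and $\lambda_j=V^{(j)}(y)/g$ for $j<T$, and $s_T=\lambda_T=0$.

Let $z$ be a scalar, and put $\omega_i=1-\beta(z-i)$ for $i=0,1,2$. Fix a smooth compactly supported $Z$ with $Z(z)=z+9$ on $[-8,8]$. Define
$$W_z=(1-\omega_1)O+\omega_1W,\qquad P^0=\Gamma(r_{-1})+\Gamma(r_0),$$
$$\Phi=\Lambda Z(z)(1-2W_z)+(1-\omega_0)P^0+(\omega_0-\omega_2)P^-+\omega_2P.$$
The $(u,z)$-gradient of the last three terms is bounded by some $C_1T\rho$. Choose $\Lambda\asymp T\rho$ with $\min\{1/2,2c_*\}\Lambda\ge C_1T\rho+1$.

The new blocks are $gu_0,gu_1,gu_2$, with radius $\rho g$, and $gz$, with radius $4g$. Put
$$V'(gu,gz,y)=g\,\Phi(u,z,y),\qquad S'=\omega_2\,\sigma(b_{T-1}b_T),\qquad w_j=\omega_2\theta_j.$$
Let $V'_{jM+i}=w_jV_i^{(j)}$ for $1\le i\le M$, and let $V_0'$ be the remainder of $V'$. List the groups of the copies in order, and add $p_{j+1}$ to the last group of copy $j$. Part (i) of the lemma is immediate. Part (iii) holds because $S'>0$ implies $r_T<3$.

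*Proof of (M1).* The function $\Phi$ and its first two derivatives in $(u,z)$ are $O(T\rho)$. Hence $|V'|\le C\rho g^2$. In the new blocks, $V'$ has gradient $O(\rho g)$ and Hessian $O(\rho)$. The same bounds hold for $\rho g^2S'$.

The variables $y$ enter $V'$ only through
$$\sum_jw_j\big(V^{(j)}+gS^{(j)}\Gamma(r_{j+1})\big).$$
This multiplies the old derivative bounds by at most $C\rho$. Finally, Taylor's theorem and (M1) give $\|\nabla V^{(j)}\|,\ g\|\nabla S^{(j)}\|\le2g+A$. So the mixed second derivatives are $O(\rho A)$.

*Proof of (M2).* Here $|z|\le8$, so $Z\ge1$ and $Z'=1$. Derivatives of $V'$ in the new blocks equal those of $\Phi$. Wherever $S'=0$, and in particular for $z\le2$, we have $\nabla S'=0$.

- *$z\le0$.* Here $\Phi=\Lambda Z(1-2O)+P^0$. If $O=1$, increase $z$. Otherwise $r_i>2$ for some $i\in\{-1,0\}$, and move $i$ works.
- *$0<z<1$ or $2<z<3$.* Here $W_z$ equals $O$ or $W$, respectively. If $W_z\ge3/4$, increase $z$. If $W_z\le1/4$, decrease $z$; in this case $S'=0$. Otherwise use the move in (A.3). In each case $\partial_vS'\ge0$, and $\partial_v\Phi\le-1$ by the choice of $\Lambda$.
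- *$1\le z\le2$.* Here $\Phi=\Lambda Z(1-2W_z)+P^-$. If $W=0$, then $O=0$; decrease $z$. If $O=1$, then $W=1$; increase $z$. Otherwise use alternative (a) for $P^-$.
- *$z\ge3$.* Here $\Phi=\Lambda Z(1-2W)+P$. If $W=0$, decrease $z$. Otherwise Lemma A.1 applies, since $S'<1$. In case (a), use its move. In case (b), $V'$ depends on $y$ only through $V^{(j)}+gS^{(j)}\Gamma(r_{j+1})$, and $\Gamma\le0$. So the direction given by (M2) for copy $j$ works.

None of these directions points outward in a block that exceeds its radius.

*Proof of (M3) and part (ii).* Write $k=jM+k'$ with $0\le k'<M$, and take a point that hits no key beyond group $k$. Then $r_i>7$ for all $i>j$. So $b_i=c_i=\theta_i=\gamma(r_i)=0$ for these $i$, and $S'=0$. This proves (ii). It also shows that $W$, $O$, $P^0$, and $P^-$ are determined by $p_1,\dots,p_j$.

In $P$, the terms with index below $j$ involve only the first $k$ groups, and those with index above $j$ vanish. For the term $j$, apply (M3) to copy $j$ with $k'$. It gives $S^{(j)}=0$, which removes $\Gamma(r_{j+1})$. It also shows that $V_0^{(j)},\dots,V_{k'}^{(j)}$ are determined by the first $k$ groups, and that $V_i^{(j)}=0$ for $i\ge k'+2$. This is (M3) for the new maze. ∎
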